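# Quantile Regression Learning with a Tuned Insensitive Zone: Exact Rates under Unknown Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the insensitive zone contributes to quantile regression with the ε-insensitive pinball loss and a coefficient-based $l^q$-regularizer. For additive log-concave noise we determine, up to constants, the best worst-case learning rate that the parameters of the scheme can give. We attain it by a rule that does not know the noise. The rate is within a logarithmic factor of the minimax rate for known noise. For uniform noise and capacity index μ, a wide zone learns the median at the rate $m^{-1/(1+\mu)}$, while a narrow zone cannot improve on $m^{-1/(2+\mu)}$.

## 1 Introduction

Consider independent observations $z=\{(x_i,y_i)\}_{i=1}^m$ from a distribution ρ on $X\times[-1,1]$, where $X\subset\mathbb R^n$ is compact. Write $f_{\rho,\tau}(x)$ for the τ-quantile of $y$ given $x$. This function minimizes the expectation of $\psi_\tau(f(x)-y)$, where $\psi_\tau(v)=v_+-\tau v$ is the pinball loss [15]. To obtain sparse kernel expansions, Xiang, Hu and Zhou [18] used the ε-insensitive version
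$$\psi_\tau^{(\varepsilon)}(v)=(1-\tau)(v-\varepsilon)_++\tau(-v-\varepsilon)_+ .$$

Sun, Li and Sun [16] combined this loss with coefficient regularization. Let $K$ be a continuous kernel with $|K|\le\kappa$, not necessarily symmetric, and let $H_{K,z}$ consist of the functions $f=\sum_i\alpha_iK(\cdot,x_i)$. For $1\le q\le2$ their scheme is
$$f^{(\varepsilon)}_{z,\lambda}=\arg\min_{f\in H_{K,z}}\Big\{\frac1m\sum_{i=1}^m\psi_\tau^{(\varepsilon)}(f(x_i)-y_i)+\lambda\Omega(f)\Big\},\qquad \Omega(f)=m^{q-1}\sum_{i=1}^m|\alpha_i|^q. \tag{1}$$
We minimize over α and break ties by least Euclidean norm. Under its strongest approximation condition, with a noise density bounded below near the quantile, [16] gives an $L^2$ error of order $m^{-1/4}$.

In that analysis ε is only a cost, and it is sent to zero. For $q>1$ the original reason for having it has also disappeared. The optimality conditions make $|\alpha_j|^{q-1}$ proportional to $|\sum_i\beta_iK(x_i,x_j)|$, where the $\beta_i$ are subgradients of the loss. The zone makes some $\beta_i$ vanish, but in general no $\alpha_j$. So we ask: *if the zone does not give sparsity, can it give accuracy, and how much?*

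We answer this for additive log-concave noise. The two edges of the zone fit two quantile functions, and in the tails these may be much easier to learn than the median. We identify the resulting rate, attain it with data dependent parameters, and prove that no fixed choice of parameters does better.

Several earlier results are close to ours.

- The asymptotic efficiency of the ε-insensitive loss was optimized in [14].
- Fast rates near an endpoint of the noise are known for linear extremal quantile regression [4]. They are also known for univariate regression with power-law edges, where Jirak, Meister and Reiß [7] adapt to the smoothness as well.
- Kao, Xu and Zhang [8], Compton and Valiant [6], and Wang and Gao [17] adapt to unknown symmetric noise in location problems. Compton and Schramm [5] efficiently obtain Hellinger modulus rates in linear regression with symmetric log-concave errors.
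- Young, Shah and Samworth [19] adapt to regular noise in local polynomial regression.
- The ρ-estimators of [1] cover very general models. They are not convex programs, and their bounds pay for learning an unknown noise density.

Our result holds in infinite dimensional kernel classes, for every input distribution, and without symmetry or power-law tails. It uses $O(\log^2m)$ convex programs. Behind it is the principle that one threshold retains the Hellinger distance up to a logarithm, which we take from [12] and [6]. Letting the program choose ε is the device of [13].

Section 2 states the assumptions and results. Section 3 bounds the hypothesis error and the sample error, Section 4 derives the learning rate, and Section 5 proves the lower bounds.

## 2 Assumptions and Main Results

Let π denote truncation to $[-1,1]$, $\|\cdot\|_1$ the norm of $L^1_{\rho_X}$, and $P_m$ the average over the sample. Put $\bar u=\min\{u,1-u\}$ and $\Lambda(s)=\min\{s^2,|s|\}$.

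**Definition 1.** We say that ρ has *log-concave noise* if $y=f^*(x)+\xi$, where ξ is independent of $x$ and has a log-concave density $\varphi\le M$, with $M\ge1$.

Let $F$ and $Q$ be the distribution and quantile functions of ξ, so that $f_{\rho,u}=f^*+Q(u)$. Since $|y|\le1$, the support of ξ has length at most 2.

**Definition 2.** For $0<u<1$ and $t>0$ let
$$I(u)=\varphi(Q(u)),\qquad w(u)=\frac{\bar u}{I(u)},\qquad \mathcal I(t)=\sup_{0<u<1}\bar u\,\Lambda\Big(\frac t{w(u)}\Big).$$
Given $0<\mu<2$, the *rate* $\delta_m$ is the solution of $m\,\mathcal I(\delta)=\delta^{-\mu}$.

Here are two examples. Suppose that near both endpoints φ is comparable to the $(\beta-1)$-th power of the distance to the endpoint. Then $w(u)\asymp\bar u^{1/\beta}$, and
$$\delta_m\asymp m^{-1/(\min\{\beta,2\}+\mu)} .\tag{2}$$
Uniform noise has $\beta=1$. If it is convolved with uniform noise of small width $h$, then $\delta_m\asymp\max\{m^{-1/(1+\mu)},(h/m)^{1/(2+\mu)}\}$.

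Let $L_Kg=\int K(\cdot,t)g(t)\,d\rho_X(t)$. Our approximation condition at level $u$ is
$$f_{\rho,u}=L_Kg_u\quad\text{with}\quad\|g_u\|_\infty\le B. \tag{3}$$
It follows from the condition of [16] with $r=1$. It holds at all levels if $f^*$ and the constants lie in $L_K(L^\infty)$.

Let $\mathcal B$ and $\mathcal B'$ be the absolutely convex hulls of $\{K(\cdot,t)\}_{t\in X}$ and $\{K(x,\cdot)\}_{x\in X}$. With $\mathcal N$ denoting covering numbers in the uniform norm, our capacity condition is
$$\log\mathcal N(\mathcal B,s),\ \log\mathcal N(\mathcal B',s)\le c_Ks^{-\mu}\qquad(s>0). \tag{4}$$
This is stronger than the empirical condition in [16]. For a $C^k$ kernel on $\mathbb R^n\times\mathbb R^n$ with $k>n/2$ it holds with $\mu=n/k$, which is also the index used there when $k>1+n/2$.

We attach the parameters of the loss to a level $u$ in one of two ways.

- **(S)** For symmetric noise and $u\le1/2$: $\ \tau=1/2,\ u_1=u,\ u_2=1-u$.
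- **(G)** For general noise: $\ \tau=u_1=u_2=u$.

In both cases put $\gamma=(1-\tau)u_1=\tau(1-u_2)\le\bar u$, and $\varepsilon_\circ=(Q(u_2)-Q(u_1))/2\le1$. Define
$$\mathcal E_z(f,\varepsilon)=P_m\psi^{(\varepsilon)}_\tau(f(x)-y)+2\gamma\varepsilon .$$
Let $(f_{u,\lambda},\varepsilon_{u,\lambda})$ minimize the convex function $\mathcal E_z(f,\varepsilon)+\lambda\Omega(f)$ over $H_{K,z}\times[0,2]$. Then $f_{u,\lambda}$ is a minimizer in (1) with $\varepsilon=\varepsilon_{u,\lambda}$.

**Proposition 1.** Let $Z_u(t)=\psi_u(Q(u)+t-\xi)-\psi_u(Q(u)-\xi)$. For a pair $(f,\varepsilon)$ define the edge errors $\Delta_1=f-\varepsilon-f_{\rho,u_1}$ and $\Delta_2=f+\varepsilon-f_{\rho,u_2}$. Then
$$\mathcal E_z(f,\varepsilon)-\mathcal E_z(f_{\rho,\tau},\varepsilon_\circ)=(1-\tau)P_mZ_{u_1}(\Delta_1(x))+\tau P_mZ_{u_2}(\Delta_2(x)). \tag{5}$$

*Proof.* Expanding both sides gives
$$\psi^{(\varepsilon)}_\tau(v)+2\gamma\varepsilon=(1-\tau)\psi_{u_1}(v-\varepsilon)+\tau\psi_{u_2}(v+\varepsilon).$$
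Now use $f_{\rho,\tau}-\varepsilon_\circ=f_{\rho,u_1}$ and $f_{\rho,\tau}+\varepsilon_\circ=f_{\rho,u_2}$. ∎

For $w>0$, let $d=d(u,w)$ solve $m\bar u\Lambda(d/w)=d^{-\mu}$, and define $\lambda(u,w)$ by
$$d(u,w)=\max\Big\{\Big(\frac{w^2}{m\bar u}\Big)^{\frac1{2+\mu}},\Big(\frac{w}{m\bar u}\Big)^{\frac1{1+\mu}}\Big\},\qquad \lambda(u,w)=\frac{w\,d^{-\mu}}m=\bar uw\Lambda(d/w). \tag{6}$$
Both increase with $w$. Write $d_u$ and $\lambda_u$ for their values at $w=w(u)$. Then $\delta_m=\inf_ud_u$.

**Definition 3 (tuning rule).** Let $\mathcal U$ consist of the powers of 2 in $[m^{-2/(2+\mu)},1/32]$. In case (G), include also their reflections $1-u$. Take a second independent sample of size $m$.

1. For each $u\in\mathcal U$ and each power of two $\lambda\in[m^{-2},1]$, sort the residuals $y-\pi(f_{u,\lambda})(x)$ of the second sample as $r_{(1)}\le\dots\le r_{(m)}$. If $u>1/2$, change their signs first.
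2. Put $\hat w(u)=3\min_\lambda\{r_{(\lceil4\bar um\rceil)}-r_{(\lceil2\bar um\rceil)}\}$.
3. Let $\hat u$ minimize $d(u,\hat w(u))$, put $\hat\lambda=\lambda(\hat u,\hat w(\hat u))$, and output $f_z=\pi(f_{\hat u,\hat\lambda})$.

The rule uses μ, which is a property of the kernel. It uses none of φ, $M$, $B$ and $\rho_X$.

**Theorem 1.** Suppose that ρ has log-concave noise and that (4) holds. Assume (3) at level $1/2$ in case (S), and at all levels in case (G). There are constants $C,m_0$, depending only on $M,B,\kappa,c_K,\mu$, such that for $m\ge m_0$ and $1\le q\le2$, with confidence $1-1/m$,
$$\text{(S)}\quad\|f_z-f_{\rho,1/2}\|_1\le C\delta_m,\qquad\qquad\text{(G)}\quad\min_{b\in\mathbb R}\|f_z-f^*-b\|_1\le C\delta_m .$$

All conditional quantile functions are translates of $f^*$, so (G) recovers their common shape.

For the lower bounds we take an integer $k\ge2$ and the spline kernel
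$$K(x,t)=(x-t)_+^{k-1}+(t-1)_+,\qquad X=[0,2]. \tag{7}$$
The unit ball of $W^k_1[0,2]$ has uniform entropy $O(s^{-1/k})$ [2]. Up to a bounded one-dimensional summand, $\mathcal B$ and $\mathcal B'$ lie in the uniform closure of a multiple of that ball. Hence (4) holds with $\mu=1/k$.

**Theorem 2.** Let $\varphi\le M$ be any log-concave density supported in $[-1/2,1/2]$. Let $\mathcal P$ be the set of distributions with this noise that satisfy (3) at all levels, for the kernel (7) and $B=1$. For large $m$ the following hold, with constants depending only on $k$ and $M$ unless indicated.

(a) Every estimator $\hat f$, even one that knows φ, satisfies
$$\sup_{\rho\in\mathcal P}\mathbb E\min_b\|\hat f-f^*-b\|_1\ge c\,\delta_m(\log m)^{-1/(1+\mu)}.$$
For the densities in (2) with $\beta\ne2$ the logarithm can be omitted, with $c$ depending on φ.

(b) The best rate of scheme (1) is exactly $\delta_m$:
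$$\inf_{\tau,v\in(0,1)}\ \inf_{\varepsilon\ge0,\ \lambda>0}\ \sup_{\rho\in\mathcal P}\mathbb E\|\pi(f^{(\varepsilon)}_{z,\lambda})-f_{\rho,v}\|_1\asymp\delta_m .$$
For symmetric φ this remains true with $\tau=v=1/2$ fixed.

(c) If $\varepsilon\le\bar\tau/(4M)$, then for every $\lambda>0$,
$$\sup_{\rho\in\mathcal P}\mathbb E\|\pi(f^{(\varepsilon)}_{z,\lambda})-f_{\rho,\tau}\|_1\ge c_\tau m^{-1/(2+\mu)}.$$

For example, take $k=2$ and uniform noise. The tuned zone learns the median at the minimax rate $m^{-2/3}$. Every choice with $\varepsilon\to0$ has worst-case error at least of order $m^{-2/5}$, whatever λ and $q$ are.

We do not claim minimax optimality without the logarithm for every density. Our bounds are in $L^1$, and they use the independence of ξ and $x$.

## 3 Estimates for Hypothesis Errors and Sample Errors

Below, $c$ and $C$ denote positive constants with the dependence stated in Theorem 1, and $m$ is large. Levels above $1/2$ reduce to levels below $1/2$ by changing the sign of $y$, since $\psi_u(v)=\psi_{1-u}(-v)$.

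We use Bernstein's inequality in the following form. The average of $m$ independent centered variables, bounded by $b$ and with variances at most $\sigma^2$, has modulus at most $\sqrt{2\sigma^2H/m}+bH/m$ with confidence $1-2e^{-H}$.

The first lemma collects standard consequences of log-concavity.

**Lemma 1.** (i) $I$ is concave, $I(u)/u$ is nonincreasing, and $I(u)/(1-u)$ is nondecreasing. The function $w$ is nondecreasing up to $1/2$ and nonincreasing afterwards, and $\bar u/M\le w(u)\le2$.

(ii) Let $u\le1/2$, $a=Q(u)$ and $w=w(u)$. Then
$$F(a+s)\le ue^{s/w}\quad(s\in\mathbb R),\qquad F(a-s)\ge u-\frac{2us}w\quad(s\ge0),$$
$$F(a+s)\ge u+\frac{us}{16Mw}\quad(0\le s\le4).$$

(iii) Put $W=w\circ F$ in the interior of the support and $W=0$ elsewhere. Then $W$ is 2-Lipschitz on $\mathbb R$, and $|(\log\varphi)'|\le1/W$ almost everywhere on $\{W>0\}$.

*Proof.* The derivative $I'=(\log\varphi)'\circ Q$ is nonincreasing. Concavity and $I\ge0$ give the monotonicity claims and $I(1/2)\ge\frac12\sup I\ge\frac14$. This proves (i).

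The first bound in (ii) is the tangent inequality for the concave function $\log F$. The second follows from $I(v)\le2I(u)$ for $v\le u$. For the third, $I\ge I(u)/4$ on $[u,3/4]$ gives $F(a+s)-u\ge\min\{I(u)s,1\}/4$, and $I(u)s\le4M$.

By (i), $|I'(u)|\le I(u)/\bar u$, which is the last claim in (iii). Differentiating $W=\min\{F,1-F\}/\varphi$ then gives $|W'|\le2$. Near the left endpoint $s_0$ we have $F(s)\le2(s-s_0)\varphi(s)$, so $W$ tends to zero there. The right endpoint is treated alike. ∎

It follows that $t^2/8\le\mathcal I(t)\le Mt$ for $t\le2$. Therefore
$$(Mm)^{-1/(1+\mu)}\le\delta_m\le(8/m)^{1/(2+\mu)}. \tag{8}$$
Put $\zeta=\mu^2/(2+\mu)^2$. By (6), both $m\bar u$ and $d_u^{-\mu}$ exceed $cm^\zeta$ for all $u\in\mathcal U$. We say *with high probability* for confidence $1-C\exp(-cm^\zeta)$. This property survives the intersection of $O(\log^2m)$ events.

The Monte Carlo approximant in [16] has error of order $m^{-1/2}$, which can exceed $\delta_m$. We use duality instead; see [3] for related arguments with random features.

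**Proposition 2.** Assume (3) at level τ. With high probability there is $f_0\in H_{K,z}$ such that $\Omega(f_0)\le(2B)^q$ and
$$\max_j|f_0(x_j)-f_{\rho,\tau}(x_j)|\le Cm^{-1/(1+\mu)}.$$

*Proof.* Let $s=m^{-1/(1+\mu)}$, so that $s^{-\mu}=ms$. For $h\in\mathcal B'$ we have $\mathbb Ee^{-|h(x)|/\kappa}\le1-\|h\|_1/(2\kappa)$. By Markov's inequality, $\|h\|_1\le2P_m|h|+2\kappa H/m$ with confidence $1-e^{-H}$. Apply this on an $s$-net with $H=(c_K+1)ms$. With confidence $1-e^{-ms}$,
$$\|h\|_1\le2P_m|h|+Cs\qquad\text{for all }h\in\mathcal B'.$$
Write $h_\beta=\sum_j\beta_jK(x_j,\cdot)$. The finite dimensional minimax theorem gives
$$\min_{|a_i|\le2B}\max_j\Big|L_Kg_\tau(x_j)-\frac1m\sum_ia_iK(x_j,x_i)\Big|=\max_{\sum|\beta_j|\le1}\Big\{\int g_\tau h_\beta\,d\rho_X-2BP_m|h_\beta|\Big\}\le CBs .$$
Take $\alpha_i=a_i/m$. ∎

For the sample error, fix $u\le1/2$. Write $a=Q(u)$, $w=w(u)$, $Z=Z_u$ and $L=64M$. Define
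$$\Psi(t)=u\Lambda(t/w)+\big(F(a+t-Lw)-u\big)_+ .$$

**Lemma 2.** There are $\theta,c>0$, depending only on $M$, such that $\mathbb Ee^{-\theta Z(t)/w}\le1-c\Psi(t)$ for $|t|\le4$.

*Proof.* Let $t\ge0$. Put
$$l=\min\{t,Lw\},\qquad V=\min\{l,(a+t-\xi)_+\},\qquad Y=(V-ut)/w .$$
Then $Y\le Z(t)/w$. Since $ut/w\le4M$, we have $ut\le l$ and $|Y|\le L$. Moreover $\mathbb EV=\int_{t-l}^tF(a+s)\,ds$.

If $t\le Lw$, Lemma 1(ii) gives $\mathbb EY\ge ut^2/(32Mw^2)$. If $t>Lw$, it gives $\mathbb EV\ge2ut$, and clearly $\mathbb EV\ge LwF(a+t-Lw)$. Hence $\mathbb EY\ge\mathbb EV/(2w)\ge\Psi(t)/2$. In both cases $\mathbb EY\ge c\Psi(t)$. Next,
$$\mathbb EY^2\le\frac{l\,\mathbb EV+u^2t^2}{w^2}\le L\,\mathbb EY+\frac{2lut}{w^2}\le L\,\mathbb EY+2Lu\Lambda(t/w)\le C\,\mathbb EY .$$
For small θ, the claim follows from $e^{-s}\le1-s+s^2$ on $[-1,1]$.

Let $t<0$. Now $Z(t)=u|t|-V$ with $V=\min\{|t|,(a-\xi)_+\}$, and $\Pr(V>s)\le ue^{-s/w}$. For $\theta\le1/2$ this gives $\mathbb Ee^{\theta V/w}\le1+\theta u\int_0^{|t|/w}e^{-s/2}ds$. Therefore
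$$\log\mathbb Ee^{-\theta Z(t)/w}\le-\theta u\int_0^{|t|/w}(1-e^{-s/2})\,ds\le-c\Psi(t).$$
Since $\Psi(t)\le4M$ here, the claim follows. ∎

**Proposition 3.** Let $\delta>0$ and $H\ge1$. Let $\mathcal F$ be a class of functions $X\to[-4,4]$ with $\log\mathcal N(\mathcal F,s)\le H(\delta/s)^\mu$ for $s\le\delta$. Put $\chi=1\{\xi<a\}$ and
$$D_\delta(\Delta)=u\int\Lambda(\Delta/w)\,d\rho_X+\big(\Pr\{\xi-\Delta(x)\le a-Lw-2\delta\}-u\big)_+ .$$
Outside an event of probability $Ce^{-H}$, the inequality $P_m\chi\le2u$ implies
$$\frac1wP_mZ(\Delta)\ge cD_\delta(\Delta)-C\Big\{u\Lambda(\delta/w)+\frac Hm\Big\}\qquad\text{for all }\Delta\in\mathcal F. \tag{9}$$

*Proof.* Let $s_j=2^{-j}\delta$ and $H_j=2^{j\mu}H$. Let $\Delta^{(j)}$ be a point nearest to Δ in an $s_j$-net of size at most $e^{H_j}$. Shrink the first approximation toward zero:
$$\Delta^*=\operatorname{sgn}(\Delta^{(0)})\,(|\Delta^{(0)}|-\delta)_+ .$$
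Pointwise, $\Delta^*$ lies between $0$ and Δ, and $|\Delta-\Delta^*|\le2\delta$. The function $t\mapsto Z(t)-(\chi-u)t$ is convex and minimal at $0$. Hence
$$Z(\Delta)\ge Z(\Delta^*)+(\chi-u)(\Delta-\Delta^*). \tag{10}$$

There are at most $e^H$ functions $\Delta^*$. By Lemma 2 and Markov's inequality, with confidence $1-e^{-H}$ they all satisfy
$$\frac\theta wP_mZ(\Delta^*)\ge c\int\Psi(\Delta^*)\,d\rho_X-\frac{2H}m .$$
We have $\Delta^*\ge\Delta-2\delta$ and $\Lambda(\Delta/w)\le4\Lambda(\Delta^*/w)+16\Lambda(\delta/w)$. So the integral is at least $D_\delta(\Delta)/4-4u\Lambda(\delta/w)$.

For the last term of (10) we claim that, uniformly in Δ,
$$|P_m(\chi-u)(\Delta-\Delta^*)|\le C\delta\min\{u,\sqrt{uH/m}\}. \tag{11}$$
When $P_m\chi\le2u$, every bounded $h$ satisfies $|P_m(\chi-u)h|\le3u\|h\|_\infty$. This proves (11) if $H\ge mu$.

Otherwise let $J$ be the first index with $H_J\ge mu$, so that $H_J\le4mu$. Write
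$$\Delta-\Delta^*=\sum_{j=0}^Jh_j+(\Delta-\Delta^{(J)}),\qquad h_0=\Delta^{(0)}-\Delta^*,\quad h_j=\Delta^{(j)}-\Delta^{(j-1)}.$$
There are at most $e^{2H_j}$ possible functions $h_j$, each bounded by $3s_j$. The variable $(\chi-u)h_j(x)$ is centered and has variance at most $9us_j^2$. Bernstein's inequality with exponent $3H_j$ bounds all these averages by $Cs_j\sqrt{uH_j/m}$, outside an event of probability $2e^{-H_j}$. The remainder contributes at most $3us_J\le3s_J\sqrt{uH_J/m}$. Since $\mu<2$, these bounds sum to (11). The exceptional probabilities sum to at most $Ce^{-H}$.

Finally, $(\delta/w)\min\{u,\sqrt{uH/m}\}\le u\Lambda(\delta/w)+H/m$. To see this, use the first entry of the minimum when $\delta\ge w$ and the second when $\delta<w$. This proves (9). ∎

## 4 Error Bound and Convergence Rates by Parameter Selection

Let $\Delta_1,\Delta_2$ now be the edge errors of the pair $(\pi(f_{u,\lambda}),\varepsilon_{u,\lambda})$. Call an edge *heavy* if its weight in (5) is at least $1/2$. In case (S) both edges are heavy. In case (G) one of them is.

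**Proposition 4.** With high probability the following hold for all $u\in\mathcal U$ and all $\lambda\ge\lambda_u$, where $w=w(u)$. Every heavy edge satisfies
$$\bar uw\int\Lambda(\Delta_i/w)\,d\rho_X\le C\lambda . \tag{12}$$
If $u\le1/2$, then for a new observation,
$$\Pr\{\xi-\Delta_1(x)\le Q(u)-C(w+d_u)\}\le u+C\lambda/w . \tag{13}$$

*Proof.* Fix $u$, and note that $w(u_1)=w(u_2)=w$. By (8), the function $f_0$ of Proposition 2 is within $\eta=Cd_u\le1$ of $f_{\rho,\tau}$ at the sample points. We first find $\varepsilon_1\in[0,2]$ with
$$\mathcal E_z(f_0,\varepsilon_1)-\mathcal E_z(f_{\rho,\tau},\varepsilon_\circ)\le C\lambda_u . \tag{14}$$

If $d_u>w$, take $\varepsilon_1=\varepsilon_\circ+\eta$. At each sample point the new zone contains the old one. So the left side of (14) is at most $2\gamma\eta\le C\bar ud_u=C\lambda_u$.

If $d_u\le w$, take $\varepsilon_1=\varepsilon_\circ$ and condition on the inputs, which determine $f_0$. For a level $u\le1/2$ and $|t|\le\eta\le Cw$, Lemma 1(ii) gives
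$$\mathbb EZ_u(t)=\int_0^t\{F(Q(u)+s)-u\}\,ds\le Cu\eta^2/w,$$
$$\mathbb EZ_u(t)^2\le2\eta^2\{F(Q(u)+\eta)+u^2\}\le Cu\eta^2 .$$
Also $|Z_u(t)|\le\eta$. Apply Bernstein's inequality to each edge with exponent $d_u^{-\mu}=m\bar ud_u^2/w^2$. It bounds (5) by $C\bar ud_u^2/w=C\lambda_u$, which proves (14).

Next, for $R=1,2,4,\dots$ and $i=1,2$, consider the class
$$\mathcal F_R=\{\pi(f)+b-f_{\rho,u_i}:\ f\in R\mathcal B,\ |b|\le2\}.$$
By (4), $\log\mathcal N(\mathcal F_R,s)\le C_0(R/s)^\mu$ for some $C_0\ge1$. Put $\sigma=2\mu/(2+\mu)<1$, and apply Proposition 3 with
$$\delta=d_uR^{\sigma/2},\qquad H=C_0d_u^{-\mu}R^\sigma .$$
The error term of (9), multiplied by $w$, is at most $C\lambda_uR^\sigma$. The exceptional probabilities sum over $R$ to at most $C\exp(-d_u^{-\mu})$. The condition on $P_m\chi$ does not depend on $R$, and fails with probability at most $e^{-m\bar u/3}$.

Let $R$ be the least of these radii with $R^q\ge\Omega(f_{u,\lambda})$. Hölder's inequality gives $\sum|\alpha_i|\le R$, so $f_{u,\lambda}\in R\mathcal B$. Truncation does not increase the loss. Hence minimality, (5), (9) and (14) yield
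$$cw\{(1-\tau)D_\delta(\Delta_1)+\tau D_\delta(\Delta_2)\}+\lambda\Omega(f_{u,\lambda})\le C\lambda R^\sigma ,$$
where $D_\delta\ge0$ is taken at the level of the corresponding edge. Since $R\le2\max\{1,\Omega(f_{u,\lambda})\}$ and $\sigma<1$, we obtain $R\le C$. Both (12) and (13) follow. ∎

The next lemma shows that no pilot fit, however poor, makes a level look more informative than it is. This is a form of the classical fact that adding an independent variable to a log-concave one spreads out its quantiles [9].

**Lemma 3.** There is a constant $C_1\ge3$ such that, with high probability, every $u\in\mathcal U$ satisfies $\hat w(u)\ge w(u)$, and every $u\in\mathcal U$ with $m\bar u\ge C_1d_u^{-\mu}$ satisfies $\hat w(u)\le Cw(u)$.

*Proof.* Let $u\le1/2$ and $w=w(u)$, and condition on the first sample. Let $G$ be the distribution function of the residual of a pilot fit. It is continuous. By binomial tail bounds, with high probability all pilot fits satisfy
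$$G(r_{(\lceil2um\rceil)})\in[7u/4,\,5u/2],\qquad G(r_{(\lceil4um\rceil)})\in[7u/2,\,5u]. \tag{15}$$

The residual has the form $\xi-\Delta(x)$. Put $I(0)=I(1)=0$. Where $u\le G(s)<1$, Jensen's inequality and Lemma 1(i) give, almost everywhere,
$$G'(s)=\int I\big(F(s+\Delta(x))\big)\,d\rho_X\le I(G(s))\le G(s)/w .$$
By (15), the spacing is at least $w\log(7/5)>w/3$. This proves the first claim.

Now suppose $mu\ge C_1d_u^{-\mu}$, which implies $d_u\le w$. By (6) and Lemma 1(i), $m^{-2}\le\lambda_u\le1$. So some pilot has $\lambda\in[\lambda_u,2\lambda_u]$, and for it $\lambda/w\le2u/C_1$. For large $C_1$, Proposition 4 gives
$$\Pr\{\xi-\Delta_1\le Q(u)-Cw\}\le3u/2,\qquad\int\Lambda(\Delta_1/w)\,d\rho_X\le1 .$$
The second bound implies $\|\Delta_1\|_1\le2w$, so $|\Delta_1|\le4w$ with probability at least $1/2$. Since $I\ge I(u)/2$ on $[u,1/2]$, we have $Q(12u)\le Q(u)+22w$. By independence,
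$$\Pr\{\xi-\Delta_1\le Q(u)+26w\}\ge6u .$$
The residual equals $\xi-\Delta_1$ up to a constant. So (15) confines both order statistics to an interval of length $Cw$. ∎

**Lemma 4.** Some $u^*\in\mathcal U$, depending only on φ, $m$ and the constants, satisfies $m\bar u^*\ge C_1d_{u^*}^{-\mu}$ and $d_{u^*}\le C\delta_m$.

*Proof.* Put $t=2\delta_m$. Choose $u_0$ with $d_{u_0}\le t$, that is,
$$m\min\{t^2I(u_0)^2/\bar u_0,\ tI(u_0)\}\ge t^{-\mu}. \tag{16}$$
By symmetry or reflection we may assume $u_0\le1/2$. Let $u^*$ be the least power of 2 that is at least
$$\max\big\{\min\{u_0,1/64\},\ C_1\delta_m^{-\mu}/m\big\}.$$
By (8), $u^*\in\mathcal U$. The first inequality of the lemma holds because $d_{u^*}\ge\delta_m$.

Lemma 1(i) gives $I(u^*)\ge I(u_0)/32$, and by construction $u^*\le C\max\{u_0,t^{-\mu}/m\}$. Using both entries of (16), we find that (16) also holds at $u^*$, with right side $ct^{-\mu}$. Hence $d_{u^*}\le Ct$. ∎

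*Proof of Theorem 1.* Write $\hat w=\hat w(\hat u)$ and $\hat d=d(\hat u,\hat w)$. By (6) and Lemmas 3 and 4,
$$\hat d\le d(u^*,Cw(u^*))\le C\delta_m .$$
Since $\hat w\ge w(\hat u)$, we have $\hat\lambda\ge\lambda_{\hat u}$, so Proposition 4 applies to the output. The quantity $w\Lambda(t/w)$ is nonincreasing in $w$. Thus (12) and (6) give, for each heavy edge,
$$\int\Lambda(\Delta_i/\hat w)\,d\rho_X\le C\Lambda(\hat d/\hat w).$$
Because $\Lambda(s)/s$ is nondecreasing for $s>0$,
$$|t|\le\hat d+\hat d\,\frac{\Lambda(t/\hat w)}{\Lambda(\hat d/\hat w)} .$$
Therefore $\|\Delta_i\|_1\le C\hat d\le C\delta_m$. In case (S), $f_z-f_{\rho,1/2}=(\Delta_1+\Delta_2)/2$. In case (G), $f_z-f^*$ differs from the heavy edge error by a constant. ∎

## 5 Lower Bounds

Write $\mathsf h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is subadditive over products and does not increase under measurable maps. Two laws with $\mathsf h^2\le1/4$ can be coupled to agree with probability at least $1/2$; see [11].

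We shall use the fact that an accurate solution of (1) sees very little of the responses. Given $v$, ε and $t$, let $U$ be the union of the two closed intervals of radius $2t$ centered at $Q(v)\pm\varepsilon$. Let $T(y)=y$ for $y\in U$. Otherwise let $T(y)$ be the component of $\mathbb R\setminus U$ containing $y$.

**Lemma 5.** For small $t$ and $0\le s\le t$,
$$\mathsf h^2(\xi,\xi+s)\le C\,\mathcal I(t)\log(1/t),\qquad \mathsf h^2(T(\xi),T(\xi+s))\le C\,\mathcal I(t).$$
For the densities in (2) with $\beta\neq2$ the logarithm can be omitted, with $C$ depending on φ. If $\varepsilon\le\bar v/(4M)$ and $t\le\bar v/(8M)$, the second quantity is at most $C_vt^2$.

*Proof.* By Lemma 1, $A=\{W\ge4t\}$ is a closed interval. Put $e(y)=(\sqrt{\varphi(y)}-\sqrt{\varphi(y-s)})^2$.

For $y\notin A$, both $W(y)$ and $W(y-s)$ are below $6t$. A level with $w(u)<6t$ has $\bar u\le36\,\mathcal I(t)$. Hence $\int_{A^c}e\le C\mathcal I(t)$.

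For $y\in A$, Lemma 1(iii) gives $|\log\varphi(y-s)-\log\varphi(y)|\le2t/W(y)\le1/2$. So
$$e(y)\le C\varphi(y)\,t^2/W(y)^2 . \tag{17}$$
Consequently
$$\int_Ae\le C\int_{\{w(u)\ge4t\}}\frac{t^2}{w(u)^2}\,du\le C\int_0^1\min\Big\{1,\frac{\mathcal I(t)}{\bar u}\Big\}du\le C\,\mathcal I(t)\log(1/t).$$
If $w(u)\asymp\bar u^{1/\beta}$ with $\beta\ne2$, the integral of $t^2/w^2$ is $O(t^{\min\{\beta,2\}})=O(\mathcal I(t))$.

For the second bound, refine $T$ by also revealing $y$ when $y\notin A$. Since $\varphi=\min\{F,1-F\}/W$ and $U$ has length at most $8t$, (17) gives $\int_{U\cap A}e\le C\mathcal I(t)$.

It remains to treat the components of $A\setminus U$, of which there are at most three. Let one have endpoints $y_1<y_2$, and put $v_i=F(y_i-s)$. Its probability under $\xi+s$ is $p(s)=v_2-v_1$. Lemma 1(i) yields
$$\frac{p'(s)^2}{p(s)}=\frac{(I(v_2)-I(v_1))^2}{v_2-v_1}\le\max_i\frac{I(v_i)^2}{\bar v_i}\le\frac{\mathcal I(t)}{t^2}.$$
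Indeed, if $I(v_2)\ge I(v_1)$, their difference is at most $I(v_2)$ and also at most $(v_2-v_1)I(v_2)/v_2$. The other case is symmetric. The last inequality uses $w(v_i)\ge2t$. Integration in $s$ gives $(\sqrt{p(s)}-\sqrt{p(0)})^2\le\mathcal I(t)$.

Under the final assumptions, $U\subset[Q(\bar v/2),Q(1-\bar v/2)]$. On this interval $W\ge\bar v/(2M)\ge4t$. Reveal $y$ there; by (17) this contributes at most $C_vt^2$. Each remaining half-line has probability $\bar v/2$, which the shift changes by at most $Mt$. So each contributes at most $C_vt^2$. ∎

*Proof of Theorem 2.* We use Assouad's method [11]. For small $t$ put $N_0=\lfloor c_kt^{-1/k}\rfloor$ and $N=(k+1)N_0$, with $c_k$ so small that $2^{k+1}N^kt\le1$. Let $\rho_X$ give mass $1/2$ to the point 2, and mass $1/(2N)$ to each of $0,1/N,\dots,(N-1)/N$. Divide this grid into $N_0$ blocks of $k+1$ consecutive points, and let $a_j$ be the first point of block $j$.

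The B-spline
$$b_j(x)=\frac1{(k-1)!}\sum_{i=0}^k(-1)^i\binom ki\big(N(x-a_j)-i\big)_+^{k-1}$$
takes values in $[0,1]$, vanishes outside $[a_j,a_j+k/N]$, and equals $1/(k-1)!$ at $a_j+1/N$; see [10]. For $\omega\in\{0,1\}^{N_0}$ put $f^*_\omega=t\sum_j\omega_jb_j$. Then $f^*_\omega=L_Kg$ for a function $g$ supported on the grid, with $|g|\le2^{k+1}N^kt\le1$. Since $K(\cdot,2)=1$, setting $g(2)=2Q(u)$ gives (3) at level $u$. So all these distributions belong to $\mathcal P$.

Let ω and ω′ differ only in that $\omega_j=0$ and $\omega'_j=1$. Suppose their samples can be coupled so that, with probability at least $1/2$, the two $L^1$ errors on block $j$ sum to at least $ct/N$. Averaging over ω and summing over $j$ then gives a worst-case expected error of at least $ct$. Note that a block has mass at most $Ct^\mu$, and that $\mathcal I(ct)\le c\,\mathcal I(t)$ for $c\le1$.

(a) Replace $\hat f$ by $\hat f-\hat f(2)$. Its distance from $f^*_\omega$ is at most $3\min_b\|\hat f-f_\omega^*-b\|_1$. Take $t=c\,\delta_m(\log m)^{-1/(1+\mu)}$. By Lemma 5 and (8), the two samples satisfy
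$$\mathsf h^2\le Cmt^\mu\,\mathcal I(t)\log(1/t)\le1/4 .$$
Couple them to coincide with probability at least $1/2$. When they coincide, the errors at $a_j+1/N$ sum to at least $t/(k-1)!$. If Lemma 5 holds without the logarithm, take $t=c\delta_m$ instead.

(b) Take $t=c\delta_m$. Replace $y_i$ by $T(y_i)$ whenever $x_i$ lies in block $j$. By Lemma 5, the modified samples have $\mathsf h^2\le1/4$. Couple the original samples $z,z'$ so that their modifications coincide with probability at least $1/2$, and work on that event.

Let $f=f^{(\varepsilon)}_{z,\lambda}$ have coefficient vector α. If $|\pi(f)-Q(v)|>t/(2(k-1)!)$ at some point of block $j$, the block error under ω is already large enough.

Otherwise $f=\pi(f)$ lies within $t$ of $Q(v)$ on the block. For $y\notin U$, the function $s\mapsto\psi_\tau^{(\varepsilon)}(s-y)$ is affine on $[Q(v)-2t,Q(v)+2t]$, and its slope is determined by $T(y)$. Hence the objectives in (1) for $z$ and $z'$ differ by a constant in a neighborhood of α. By convexity, α minimizes both. The two convex sets of minimizers agree near α, so α has least norm in both. Thus $z'$ produces the same function $f$. At $a_j+1/N$ it misses $f^*_{\omega'}+Q(v)$ by at least $t/(2(k-1)!)$. This proves the lower bound.

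For the upper bound, take the level $u^*$ of Lemma 4, with $\varepsilon=\varepsilon_\circ$, $\lambda=\lambda_{u^*}$ and $v=\tau$. At this level $d_{u^*}\le w(u^*)$, so the comparison pair in Proposition 4 has width $\varepsilon_\circ$. That proof therefore applies unchanged with ε fixed at $\varepsilon_\circ$. Both edge errors then equal $\pi(f^{(\varepsilon)}_{z,\lambda})-f_{\rho,\tau}$. The last step in the proof of Theorem 1 bounds their norm by $C\delta_m$ with high probability. On the exceptional event the error is at most 2, so the bound also holds in expectation.

(c) Repeat the lower bound argument of (b) with $v=\tau$ and $t=c_\tau m^{-1/(2+\mu)}$, using the last assertion of Lemma 5. ∎
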